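\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\OP}{O_{\dP}}
\newcommand{\oP}{o_{\dP}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Optimal rates for the shift parameter]
{Optimal rates for the shift parameter in regression models and the price of an unknown design}
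\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax rate for the shift of an unknown symmetric periodic function observed at
random times with unknown density. The function has $L^2$ modulus of continuity of order $\beta\in(0,1]$
and the density is H\"older of order $\gamma\in[0,1]$, where $\gamma=0$ means no smoothness.
The rate is faster than $n^{-1/2}$ whenever $\beta<1$, and it is attained without knowing $\beta$.
Fraysse found that, in the smooth case, nothing is lost when the density has to be estimated.
We prove that a power of $n$ is lost exactly when $1/4<\beta<1/2-\gamma$, and we compute this power.
For $\beta>\max(1/4,1/2-\gamma)$, we also obtain asymptotic normality at the minimax rate.
\end{abstract}

\maketitle

\section{INTRODUCTION}

\noindent Consider the observations given, for $n\geq1$, by
\begin{equation}\label{model}
Y_n=f(X_n-\theta)+\veps_n,
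\end{equation}
where $f$ is an unknown even function of period $1$, the times $(X_n)$ are i.i.d.\ with unknown density
$g$, and the errors $(\veps_n)$ are i.i.d.\ and independent of the times. The parameter of interest is the
shift $\theta$. Such models go back to Lawton \textit{et al.} \cite{Lawton}. For smooth $f$, estimation at the rate
$n^{-1/2}$ is treated by Dalalyan \textit{et al.} \cite{DGT}, Gamboa \textit{et al.} \cite{GLM} and Vimond \cite{Vimond}.

For random times with known density, Bercu and Fraysse \cite{BF} constructed a Robbins--Monro estimator.
Let $f_1=\int\cos(2\pi x)f(x)\,dx$ and $\sigma^2=\dE[\veps_1^2]$. If $4\pi|f_1|>1$, their estimator is asymptotically
normal at the rate $n^{-1/2}$, with variance
\begin{equation}\label{xi}
\xi^2(\theta)=\frac{1}{4\pi|f_1|-1}\int_{-1/2}^{1/2}\frac{\sin^2(2\pi(x-\theta))}{g(x)}\bigl(f^2(x-\theta)+\sigma^2\bigr)\,dx .
\end{equation}
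The main theorem of Fraysse \cite{Fraysse} gives the same limit when $g$ is replaced by a kernel estimator,
provided that $f$ and $g$ have two bounded derivatives and the errors have a moment of order $>2$.
This compares two particular algorithms on smooth models. It does not say how well $\theta$ can be estimated when
$g$ is unknown, nor whether the best estimator suffers from not knowing $g$.

We answer both questions, at the level of rates, for shapes of any regularity $\beta\in(0,1]$ and densities of any
regularity $\gamma\in[0,1]$. The hypotheses of \cite{Fraysse} fall in the corner $\beta=\gamma=1$.
Not knowing $g$ multiplies the minimax error by a factor of exact order
\begin{equation}\label{price}
n^{(4\beta-1)_+\,(1/2-\beta-\gamma)_+/(1+2\beta)},
\end{equation}
except at $(\beta,\gamma)=(1/4,0)$, where the factor is $\sqrt{\log n}$. Thus knowledge of $g$ is superfluous
for every $\beta$ if and only if $\gamma\geq1/4$. For $\beta=1/3$ and $\gamma=0$, on the other hand, the rate is
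$n^{-9/10}$ if $g$ is known and $n^{-13/15}$ if it is not.

The closest work on rough shapes is that of Castillo and Cator \cite{CC}, who obtained fast rates and a lower bound
in Gaussian white noise, where there is no design. We borrow from them the idea of controlling the roughness of $f$,
and our first contrast is a split-sample form of their cumulated periodogram.
Related nonregular problems appear in Koike \cite{Koike}, for the lag between two Brownian motions, and in
Arias-Castro and Zheng \cite{AZ}, for a known template. The rates for known $g$ serve here as a benchmark. Our
contribution is the theory for unknown $g$, and above all the factor \eqref{price}.
Rough designs have been studied for variance estimation by Shen \textit{et al.} \cite{Shen} and by Aronow and Lopatto \cite{AL},
and our second contrast adapts the close pairs of \cite{Shen}. In the lower bound, we perturb $f$ and $g$ by the same
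random signs, an idea of Robins \textit{et al.} \cite{Robins}. Here the perturbation has to preserve the symmetry of $f$,
and we use a different spatial scale for each band of frequencies.

Section 2 describes the estimators and states the upper bound, the lower bound and the asymptotic normality.
Section 3 contains the proofs.

\section{ESTIMATION PROCEDURE AND MAIN RESULTS}

\noindent We identify $[-1/2,1/2)$ with the circle $\dT=\mathbb{R}/\mathbb{Z}$, and we write $\|\cdot\|$,
$\langle\cdot,\cdot\rangle$ and $*$ for the norm, the inner product and the convolution of $L^2(\dT)$.
Let $0<\beta\leq1$, $0\leq\gamma\leq1$ and $L\geq2$.
\begin{itemize}
\item[$(\mathcal{H}_1)$] On the interval $[-1/2,1/2]$, we have $1/L\leq g\leq L$ and $|g(x)-g(y)|\leq L|x-y|^\gamma$.
\item[$(\mathcal{H}_2)$] The function $f$ is even, has period $1$ and satisfies $|f|\leq L$. The errors are centered,
with variance $0<\sigma^2\leq L^2$.
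\item[$(\mathcal{H}_3)$] The modulus $\omega(u)=\|f(\cdot+u)-f\|$ satisfies $|u|^\beta/L\leq\omega(u)\leq L|u|^\beta$ for $|u|\leq1/2$.
\end{itemize}
Denote by $\cP(\beta,\gamma,L)$ the set of models \eqref{model} satisfying these hypotheses.
For $\gamma=0$, the H\"older condition is void. For $L$ large, $(\mathcal{H}_3)$ holds with $\beta=1$ if $f$ is Lipschitz
and $f_1\neq0$, with $\beta=1/2$ for a square wave, and with any given $\beta<1$ for
$\sum_{j\geq0}2^{-j\beta}\cos(2\pi2^jx)$.

Since $f(\cdot+1/2)$ is also even, $\theta$ is only identified modulo $1/2$, and we use the loss
$d(t,\theta)=\min_{k\in\mathbb{Z}}|t-\theta-k/2|$. Put $m=f(\cdot-\theta)$ and $\tau=2\theta$, so that $m(\tau-x)=m(x)$.
We estimate $\tau$ in $\dT$ and divide by $2$. With $s=\min(\beta+\gamma,1/2)$, define
\begin{equation}\label{rate}
r_n(\beta,\gamma)=
\begin{cases}
n^{-2/(1+4\beta)} & \text{if } \beta<1/4 \text{ or } (\beta,\gamma)=(1/4,0),\\[1ex]
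(n\sqrt{\log n})^{-1} & \text{if } \beta=1/4 \text{ and } \gamma>0,\\[1ex]
n^{-(2-2\beta+(4\beta-1)s)/(1+2\beta)} & \text{if } \beta>1/4.
\end{cases}
\end{equation}
The last expression equals $n^{-3/(2+4\beta)}$ when $\beta+\gamma\geq1/2$. Throughout, $n$ is large. Except in
Theorem \ref{thmclt} and its proof, the positive constants $c,C$ depend only on $(\beta,\gamma,L)$, and the symbols
$\asymp$, $\OP$, $\oP$ are uniform over $\cP(\beta,\gamma,L)$.

Take two disjoint sets $S_1,S_2\subset\{1,\dots,n\}$ of the same size $N\asymp n$. For $j=1,2$, let $\wh m_j(x)$ be the
response $Y_i$, $i\in S_j$, whose time $X_i$ is closest to $x$ on the circle. This takes the place of an estimator of $g$;
see Leluc \textit{et al.} \cite{Leluc} for nearest neighbours in numerical integration.
Let $D_K(x)=\sum_{|k|\leq K}e^{2\pi\mathrm{i}kx}$ be the Dirichlet kernel. The upper bounds rest on the next three lemmas.

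\begin{lem}\label{lemnn}
Let $b=\dE[\wh m_j]-m$ and $Z_j=\wh m_j-\dE[\wh m_j]$. For $1\leq K\leq n$ and every trigonometric polynomial $\psi$,
\begin{equation}\label{biasvar}
\|D_K*b\|\leq CB_K,\qquad \dE\langle Z_j,\psi\rangle^2\leq\frac{C\|\psi\|^2}{n},
\qquad\text{where } B_K=n^{-s}+Kn^{-1-\beta}.
\end{equation}
\end{lem}
\begin{proof}See Section \ref{pnn}.\end{proof}

\noindent The function $m*m$ is maximal at $\tau$. Accordingly, let $\wh\tau_K$ be a maximizer on $\dT$ of
\begin{equation}\label{contrast}
\wh\Gamma_K=D_K*\wh m_1*\wh m_2 .
\end{equation}

\begin{lem}\label{lemcontrast}
Let $\beta>1/4$, $K\to\infty$ and $K=o(n^{2/(1+4\beta)})$. For any i.i.d.\ estimators $\wh m_1,\wh m_2$ satisfying \eqref{biasvar},
\[
\wh\tau_K-\tau=\OP(e_K),\qquad\text{where } e_K=B_KK^{\beta-1}+n^{-1}K^{2\beta-1/2}.
\]
\end{lem}
\begin{proof}See Section \ref{pcontrast}.\end{proof}

\noindent For $\beta\leq1/4$, we compare responses at almost symmetric times. Cut $\dT$ into $H$ arcs of equal length,
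put $q(y)=e^{-y^2/2}$, and let $\wt\tau_H$ be the midpoint of an arc $I$ which maximizes
\begin{equation}\label{pairs}
\wh\mu_I=\frac{\sum_{i\in S_1,\,j\in S_2}q(Y_i-Y_j)\ind_I(X_i+X_j)}{\sum_{i\in S_1,\,j\in S_2}\ind_I(X_i+X_j)},
\qquad\text{with } 0/0=0.
\end{equation}

\begin{lem}\label{lempairs}
If $\beta\leq1/4$ and $H\asymp n^{2/(1+4\beta)}$, then $\wt\tau_H-\tau=\OP(1/H)$.
\end{lem}
\begin{proof}See Section \ref{ppairs}.\end{proof}

\noindent For given $(\beta,\gamma)$, we define an estimator $\wh\tau(\beta,\gamma)$ in each of the three cases of \eqref{rate}.
In the first case, it is $\wt\tau_H$ with $H=\lceil n^{2/(1+4\beta)}\rceil$. In the third case, it is $\wh\tau_K$ with
$K=\lceil K^*\rceil$, where
\begin{equation}\label{Kstar}
K^*=n^{2(1-s)/(1+2\beta)}.
\end{equation}
In the second case, put $a=(s-1/4)/2$, let $\cK$ be the set of powers of $2$ in $[n^{1-2a},n^{1-a}]$, and make one
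Newton step from $\wt\tau_n$:
\begin{equation}\label{newton}
\wh\tau(1/4,\gamma)=\wt\tau_n-\frac{\Lambda'(\wt\tau_n)}{\Lambda''(\wt\tau_n)},
\qquad \Lambda=\sum_{K\in\cK}K^{-3/2}\wh\Gamma_K .
\end{equation}
No step is made if the denominator vanishes.

Finally, $(\mathcal{H}_3)$ makes $\beta$ estimable, as do the self-similarity conditions of Gin\'e and Nickl \cite{GN}.
Take $N=\lfloor n/3\rfloor$, build $\wh m_3$ from a third subsample, and put
\[
\check m=D_{\lceil n^{1/3}\rceil}*\wh m_3,\qquad
\wh\beta=-\frac{6\log\|\check m(\cdot+n^{-1/6})-\check m\|}{\log n}.
\]
Project $\wh\beta$ on $[0,1]$, and replace it by $1/4$ if it lies within $(\log n)^{-1/2}$ of $1/4$.
Our estimator is $\wh\theta_n=\wh\tau(\wh\beta,\gamma)/2$. Apart from the data, it depends only on $\gamma$.

\begin{thm}\label{thmupper}
For all $0<\beta\leq1$, $0\leq\gamma\leq1$ and $L\geq2$,
\[
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{\cP(\beta,\gamma,L)}
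\dP\bigl(d(\wh\theta_n,\theta)>A\,r_n(\beta,\gamma)\bigr)=0 .
\]
If $g$ is known, a variant of $\wh\theta_n$ attains the rate $r_n(\beta,1)$ over $\cP(\beta,0,L)$.
\end{thm}
\begin{proof}See Section \ref{pupper}.\end{proof}

\noindent Our second theorem shows that none of these rates can be improved.

\begin{thm}\label{thmlower}
For all $0<\beta\leq1$ and $0\leq\gamma\leq1$, there exist $L_0,c>0$ such that, for $L\geq L_0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\cP(\beta,\gamma,L)}
\dP\bigl(d(T_n,\theta)\geq c\,r_n(\beta,\gamma)\bigr)\geq\frac13 ,
\]
where $T_n$ ranges over all estimators. This is true even if the errors are known to be $\cN(0,1)$.
If $g$ is moreover known to be uniform, the bound holds with $r_n(\beta,1)$ in place of $r_n(\beta,\gamma)$.
\end{thm}
\begin{proof}See Section \ref{plower}.\end{proof}

\noindent The price of an unknown design is therefore $r_n(\beta,\gamma)/r_n(\beta,1)$, as announced in \eqref{price}.

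For the asymptotic normality, we replace nearest neighbours by local averages. Take $N=\lfloor n/2\rfloor$ and cut
$[-1/2,1/2)$ into $M=\lfloor n/\log^2n\rfloor$ cells of equal length. On a cell $I$, let $\wh m_j$ now be the mean of the $Y_i$
with $i\in S_j$ and $X_i\in I$, or $0$ if there is none. Let $\overline\theta_{n,K}$ be half of a maximizer of
\eqref{contrast} in $[-1/2,1/2)$. Put $m_K=D_K*m$ and $J_K=\|m_K'\|^2$. Denote by $v$ the step function equal to
$\operatorname{Var}(Y_1\,|\,X_1\in I)/(M\int_Ig)$ on $I$, and set
\[
\varsigma_n^2=\frac{1}{J_K^2}\left(\frac1n\int m_K'(x)^2v(x)\,dx
+\frac1{n^2}\iint D_K'(\tau-x-y)^2v(x)v(y)\,dx\,dy\right).
\]

\begin{thm}\label{thmclt}
Fix a model in $\cP(\beta,\gamma,L)$ with $\beta>1/4$, $\beta+\gamma>1/2$ and $|\theta|<1/4$.
If $K\to\infty$ and $K=O(n^{1/(1+2\beta)})$, then $\varsigma_n\asymp n^{-1/2}K^{\beta-1}$ and
\begin{equation}\label{clt}
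\varsigma_n^{-1}(\overline\theta_{n,K}-\theta)\liml\cN(0,1).
\end{equation}
In particular, $\varsigma_n\asymp r_n(\beta,\gamma)$ for $K\asymp n^{1/(1+2\beta)}$. If $f_1\neq0$, one may also take $K=1$, and then
\begin{equation}\label{cltone}
\sqrt n(\overline\theta_{n,1}-\theta)\liml
\cN\left(0,\frac{\sigma^2}{4\pi^2f_1^2}\int_{-1/2}^{1/2}\frac{\sin^2(2\pi(x-\theta))}{g(x)}\,dx\right).
\end{equation}
\end{thm}
\begin{proof}See Section \ref{pclt}.\end{proof}

\begin{rem}
Every model covered by the main theorem of \cite{Fraysse} is covered by Theorem \ref{thmclt} with $\beta=1$, in which case
no smoothness of $g$, no moment beyond the second and no condition $4\pi|f_1|>1$ are needed. As
$4\pi^2f_1^2\geq4\pi|f_1|-1$, the variance in \eqref{cltone} is strictly smaller than \eqref{xi}. The term in $f^2$ disappears
because the design weights are estimated, an effect known from Delyon and Portier \cite{DP}.
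\end{rem}

\begin{rem}
Unlike those of \cite{BF,Fraysse}, our estimators are not recursive. Their optimality concerns rates over
$\cP(\beta,\gamma,L)$, not constants. We do not treat adaptation to $\gamma$, but the choice $\gamma=1/4$ gives the optimal
rate for all $\beta$ and all densities of regularity at least $1/4$.
\end{rem}

\section{PROOFS}

\noindent Trigonometric polynomials are real valued. If $\psi$ has degree at most $K$, then
$\|\psi'\|\leq2\pi K\|\psi\|$ and $\|\psi\|_\infty^2\leq(2K+1)\|\psi\|^2$. We use these bounds without comment.

\subsection{Proof of Lemma \ref{lemnn}.}\label{pnn}
Let $G(x,u)$ be the mass given by $g$ to the arc of center $x$ and radius $|u|\leq1/2$, so that $G(x,u)\geq2|u|/L$.
The observation time closest to $x$ has density, at $y=x+u$,
\[
p(x,y)=Ng(y)\bigl(1-G(x,u)\bigr)^{N-1}\leq Cne^{-cn|u|}.
\]
If $x$ is at distance more than $2|u|$ from $\pm1/2$, then $|g(x)-g(y)|\leq L|u|^\gamma$ and
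$|G(x,u)-G(y,u)|\leq2L|u|^{1+\gamma}$. In that case, after decreasing $c$,
\[
|p(x,y)-p(y,x)|\leq C|u|^\gamma ne^{-cn|u|}.
\]
The other values of $x$ form a set of measure at most $4|u|$. Let $\psi$ have degree at most $K$.
Since $b(x)=\int(m(y)-m(x))p(x,y)\,dy$, exchanging $x$ and $y$ gives
\[
2\langle b,\psi\rangle=\iint\bigl(m(y)-m(x)\bigr)
\Bigl[\bigl(\psi(x)-\psi(y)\bigr)p(x,y)+\psi(y)\bigl(p(x,y)-p(y,x)\bigr)\Bigr]dx\,dy .
\]
For fixed $u$, we apply the Cauchy--Schwarz inequality in $x$ and $(\mathcal{H}_3)$, and obtain
\begin{align*}
|\langle b,\psi\rangle|
&\leq C\|\psi\|\int\Bigl(K|u|^{1+\beta}+|u|^{\beta+\gamma}+\sqrt K|u|\Bigr)ne^{-cn|u|}\,du\\
&\leq C\|\psi\|\bigl(Kn^{-1-\beta}+n^{-\beta-\gamma}+n^{-1/2}\bigr).
\end{align*}
This is the first bound in \eqref{biasvar}.

Let $V_i$ be the arc of points whose closest time is $X_i$, and let $V(x)$ be the one of these arcs containing $x$.
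Removing observation $i$ changes $\wh m_j$ only on $V_i$. Given the times, the change at each point has second moment at
most $C$. Hence the Efron--Stein inequality yields
\[
\dE\langle Z_j,\psi\rangle^2\leq C\,\dE\sum_{i\in S_j}\Bigl(\int_{V_i}|\psi|\Bigr)^2
\leq C\int\dE|V(x)|\,\psi^2(x)\,dx .
\]
If $|V(x)|>t$, one of the arcs $[x-t/2,x]$ and $[x,x+t/2]$ contains at most one time. This has probability at most
$Ce^{-cnt}$. Thus $\dE|V(x)|\leq C/n$, which gives the second bound. \qed

\subsection{Proof of Lemma \ref{lemcontrast}.}\label{pcontrast}
We first study the limiting contrast $\Gamma_K=m_K*m$. The Fourier coefficients $f_k$ of $f$ are real, and
$\omega(u)^2=4\sum_kf_k^2\sin^2(\pi ku)$. Averaging this identity over $[0,1/K]$, and evaluating it at $1/(2K)$, gives
\begin{equation}\label{tail}
\|m-m_K\|\leq CK^{-\beta},\qquad J_K\leq CK^{2-2\beta}.
\end{equation}
Moreover $\Gamma_K(\tau+u)=\sum_{|k|\leq K}f_k^2\cos(2\pi ku)$, so that
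\[
\Gamma_K(\tau)-\Gamma_K(\tau+u)=2\sum_{|k|\leq K}f_k^2\sin^2(\pi ku)
=\frac12\|m_K(\cdot+u)-m_K\|^2\leq\frac{u^2J_K}{2}.
\]
By $(\mathcal{H}_3)$ and \eqref{tail}, there is a constant $A_0\geq1$ such that this difference is at least $c|u|^{2\beta}$ for
$A_0/K\leq|u|\leq1/2$. Taking $u=A_0/K$ shows that $J_K\geq cK^{2-2\beta}$ for $K\geq2A_0$. For $|u|\leq A_0/K$, the
frequencies up to $K'=\lfloor K/(2A_0)\rfloor$ contribute at least $cu^2J_{K'}$. Hence, for $K$ large and $|u|\leq1/2$,
\begin{equation}\label{curv}
J_K\asymp K^{2-2\beta},\qquad
\Gamma_K(\tau)-\Gamma_K(\tau+u)\geq c\min\bigl(u^2K^{2-2\beta},|u|^{2\beta}\bigr).
\end{equation}

Next, put $b_K=D_K*b$ and write $R=\wh\Gamma_K-\Gamma_K=R_1+R_2+R_3+R_4$, where
\[
R_1=2m_K*b_K,\quad R_2=m_K*(Z_1+Z_2),\quad R_3=b_K*(b_K+Z_1+Z_2),\quad R_4=D_K*Z_1*Z_2 .
\]
Let $\|\cdot\|_{\dP}$ be the norm of $L^2(\dP)$. By \eqref{biasvar} and independence, every trigonometric polynomial $\psi$
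satisfies, for all $t$,
\begin{equation}\label{conv}
\|\psi*Z_j(t)\|_{\dP}\leq Cn^{-1/2}\|\psi\|,\qquad \|\psi*Z_1*Z_2(t)\|_{\dP}\leq Cn^{-1}\|\psi\| .
\end{equation}
As $B_K\geq n^{-1/2}$, it follows that
\begin{equation}\label{moments}
\begin{aligned}
|R_1^{(p)}(t)|&\leq CB_KK^{p-\beta}, & \|R_2^{(p)}(t)\|_{\dP}&\leq Cn^{-1/2}K^{p-\beta} &&(1\leq p\leq3),\\
\|R_3^{(p)}(t)\|_{\dP}&\leq CB_K^2K^p, & \|R_4^{(p)}(t)\|_{\dP}&\leq Cn^{-1}K^{p+1/2} &&(0\leq p\leq3).
\end{aligned}
\end{equation}
We have $B_K\leq2n^{-\min(\beta,1/2)}$ and $2\beta/(1+4\beta)\leq\min(\beta,1/2)$. The condition on $K$ therefore implies
that $B_KK^\beta\to0$ and $Ke_K\to0$. In particular,
\begin{equation}\label{Rp}
\|R^{(p)}(t)\|_{\dP}\leq CK^{p-1}J_Ke_K\qquad(1\leq p\leq3).
\end{equation}
Using \eqref{Rp} with $p=2$ at $\tau$, and integrating it with $p=3$, we get for $0\leq z\leq1/K$
\begin{equation}\label{hess}
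\Bigl\|\sup_{|u|\leq z}\bigl|\wh\Gamma_K''(\tau+u)+J_K\bigr|\Bigr\|_{\dP}\leq CJ_K(K^2z^2+Ke_K).
\end{equation}
For later use, note that everything so far also holds for $\beta=1/4$.

We now claim that
\begin{equation}\label{global}
\sup_{1/K\leq|u|\leq1/2}|u|^{-2\beta}|R(\tau+u)-R(\tau)|=\oP(1).
\end{equation}
Write $\Delta_j(u)=R_j(\tau+u)-R_j(\tau)$. Since $|\Delta_1(u)|\leq CB_K|u|^\beta$, the contribution of $R_1$ is at most
$CB_KK^\beta\to0$. For the other terms we use $\sup_{|u|\leq z}\Delta_j^2\leq2\int_{-z}^z|\Delta_j\Delta_j'|$.
Together with \eqref{moments} and $\|\Delta_2(u)\|_{\dP}\leq Cn^{-1/2}|u|^\beta$, this gives
\[
z^{-4\beta}\sum_{j=2}^4\dE\sup_{|u|\leq z}\Delta_j^2(u)
\leq Cz^{1-3\beta}\frac{K^{1-\beta}}{n}+Cz^{1-4\beta}K\Bigl(B_K^4+\frac K{n^2}\Bigr).
\]
As $\beta>1/4$, the sum of these bounds over $z=2^i/K\leq1$, $i\geq0$, is at most
$C(K^{1-\beta}+K^{2\beta})n^{-1}\log n+C(Ke_K)^2$, which tends to zero. This proves \eqref{global}.

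By \eqref{curv} and \eqref{global}, $|\wh\tau_K-\tau|\leq1/K$ with probability tending to one. If
$z/2<|\wh\tau_K-\tau|\leq z\leq1/K$, then $cz^2J_K\leq\int_{-z}^z|R'(\tau+u)|\,du$. By \eqref{Rp}, this has probability at most
$Ce_K/z$. Summing over $z=2^{-i}/K\geq Ae_K$, we find that $\dP(|\wh\tau_K-\tau|>Ae_K)\leq C/A+o(1)$. \qed

\subsection{Proof of Lemma \ref{lempairs}.}\label{ppairs}
Put $h=1/H$, so that $nh\leq C$ and $n^2h\asymp h^{-4\beta}$. Let $\Phi(y)=\dE[q(y+\veps_1-\veps_2)]$, let $\varphi$ be the
characteristic function of $\veps_1$, and let $\zeta$ be standard normal. Then
\[
\Phi(0)-\Phi(y)=\dE\bigl[(1-\cos(\zeta y))|\varphi(\zeta)|^2\bigr]\asymp y^2\qquad(|y|\leq2L).
\]
For the lower bound, restrict the expectation to $|\zeta|\leq1/(2L)$, where $|\varphi(\zeta)|^2\geq1-\sigma^2\zeta^2\geq3/4$.

Let $U_I^q$ and $U_I^1$ be the numerator and the denominator of \eqref{pairs}, divided by $N^2h$, and put
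$\mu_I=\dE U_I^q/\dE U_I^1$. We have $1/L\leq\dE U_I^1\leq L$ and $\|m-m(t-\cdot)\|=\omega(t-\tau)$. Since $1/L\leq g\leq L$,
\[
\Phi(0)-\mu_I\asymp\frac1h\int_I\omega(t-\tau)^2\,dt .
\]
Let $I_0$ be the arc containing $\tau$, and let $l(I)$ be the number of steps from $I_0$ to $I$ on the circle.
By $(\mathcal{H}_3)$, there is $c_0>0$ such that, for every large $A$,
\begin{equation}\label{gap}
\mu_{I_0}-\mu_I\geq c_0(l(I)h)^{2\beta}\qquad\text{if } l(I)\geq A .
\end{equation}

Let $\cE$ be the event that each arc of length $h$ contains at most $\log^2n$ times of $S_2$, and that at most
$A^{2\beta}n$ pairs $(j,j')\in S_2^2$ have times within $h$ of each other. The expected number of such pairs is at most $Cn$.
By the inequalities of Chernoff and Markov, $\dP(\cE^c)\leq CA^{-2\beta}+o(1)$.

Let $U$ be $U_I^q$ or $U_I^1$. Given the second subsample, and on $\cE$, the variable $N^2hU$ is a sum of $N$ independent
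terms, bounded by $\log^2n$ and with second moments at most $LhA^{2\beta}n$. The conditional mean of $U$ is itself an average
of $N$ independent variables with values in $[0,L]$. The inequalities of Bernstein and Hoeffding therefore give
\[
\dP\bigl(|U-\dE U|>t,\ \cE\bigr)\leq4\exp\Bigl(-cn^2h\min\bigl(t^2A^{-2\beta},\,t/\log^2n\bigr)\Bigr).
\]
Apply this to $I_0$ and to all arcs with $l(I)\geq A$, taking $t=t_I=c_1(\max(l(I),A)h)^{2\beta}$ and $c_1=\min(1,c_0)/(9L)$.
The probability that one of these deviations occurs is at most
\[
\dP(\cE^c)+Ce^{-cA^{2\beta}}+C\sum_{l\geq A}e^{-cl^{2\beta}}+CH\exp\bigl(-cH^{2\beta}/\log^2n\bigr),
\]
which tends to zero as $n\to\infty$ and then $A\to\infty$. If none occurs, then $|\wh\mu_I-\mu_I|\leq4Lt_I$ for all these
arcs, and \eqref{gap} shows that $\wh\mu_I<\wh\mu_{I_0}$ whenever $l(I)\geq A$. Thus $|\wt\tau_H-\tau|\leq(A+1)h$. \qed

\subsection{Proof of Theorem \ref{thmupper}.}\label{pupper}
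Suppose first that $\beta$ is given. The first case of \eqref{rate} is Lemma \ref{lempairs}.

In the third case, let $K\asymp K^*$. Since $s>2\beta/(1+4\beta)$, we have $K=o(n^{2/(1+4\beta)})$. The inequality
$K^*n^{-1-\beta}\leq n^{-s}$ amounts to $(1-s)(1-2\beta)/(1+2\beta)\leq\beta$, and the left-hand side is at most $1/4$.
Hence $B_K\asymp n^{-s}$. A direct computation gives
\begin{equation}\label{balance}
n^{-s}(K^*)^{\beta-1}=n^{-1}(K^*)^{2\beta-1/2}=r_n(\beta,\gamma),
\end{equation}
and Lemma \ref{lemcontrast} yields the result.

In the second case, $\beta=1/4$ and $s=1/4+2a$. For $K\in\cK$,
\begin{equation}\label{critbias}
B_KK^{-3/4}=n^{-1}\bigl(n^{-2a}(n/K)^{3/4}+(K/n)^{1/4}\bigr)\leq2n^{-1-a/4},
\end{equation}
so that $e_K\leq3/n$. By \eqref{curv} and \eqref{hess},
\[
J=\sum_{K\in\cK}K^{-3/2}J_K\asymp\log n,\qquad
\sup_{|u|\leq(\log n)/n}|\Lambda''(\tau+u)+J|=\OP(n^{-a}).
\]
Recall that $\Gamma_K'(\tau)=0$. By \eqref{moments} and \eqref{critbias}, the terms $R_1,R_2,R_3$ contribute $\oP(1/n)$ to
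$\Lambda'(\tau)$. The terms $R_4$ contribute $\psi*Z_1*Z_2(\tau)$ with $\psi=\sum_{K\in\cK}K^{-3/2}D_K'$, and
$\|\psi\|^2\leq C\sum_{k=1}^nk^{-1}$. Thus $\Lambda'(\tau)=\OP(\sqrt{\log n}/n)$ by \eqref{conv}. Since
$\wt\tau_n-\tau=\OP(1/n)$, the mean value theorem applied in \eqref{newton} gives
\[
\wh\tau(1/4,\gamma)-\tau=\OP\Bigl(\frac{\sqrt{\log n}}{nJ}\Bigr)+\OP(n^{-1-a})=\OP\Bigl(\frac1{n\sqrt{\log n}}\Bigr).
\]

We turn to $\wh\beta$. By \eqref{biasvar} and \eqref{tail} with $K=\lceil n^{1/3}\rceil$,
\[
\dE\|\check m-m\|^2\leq C(K^{-2\beta}+B_K^2+K/n)\leq Cn^{-2\beta/3}.
\]
With probability tending to one, $\|\check m(\cdot+n^{-1/6})-\check m\|$ is therefore within a factor $2L$ of $n^{-\beta/6}$.
On this event, $|\wh\beta-\beta|\leq C/\log n$, and after rounding $\wh\beta$ falls in the same case of \eqref{rate} as $\beta$.
The exponents defining $H$ and $K^*$ are Lipschitz in $\beta$, so the selected $H$ or $K$ is within a constant factor of its
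ideal value. The preceding bounds are uniform over such values. It remains to condition on the third subsample.

Finally, if $g$ is known, replace $\wh m_j$ by the measure $N^{-1}\sum_{i\in S_j}Y_i\delta_{X_i}/g(X_i)$. It satisfies
\eqref{biasvar} with $b=0$, hence with $s=1/2$. As Lemma \ref{lempairs} does not involve $\gamma$, the same proof gives the rate
$r_n(\beta,1)$. \qed

\subsection{Proof of Theorem \ref{thmlower}.}\label{plower}
The errors are standard normal, and constants depend only on $(\beta,\gamma)$. Let $\delta=\kappa r_n(\beta,\gamma)$,
where $\kappa\leq1/8$ is a small constant, chosen last. We construct two priors on $(f,g)$, one with $\theta=0$ and one with
$\theta=\delta$, each giving mass at least $9/10$ to $\cP(\beta,\gamma,L_0)$. Let $P_0$ and $P_1$ be the resulting laws of the sample.
It is enough to show that their total variation distance is at most $1/10$. Indeed, we then have
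\[
P_0\bigl(d(T_n,0)\geq\delta/2\bigr)+P_1\bigl(d(T_n,\delta)\geq\delta/2\bigr)\geq9/10,
\]
so that the supremum in the theorem is at least $7/20$ for $c=\kappa/2$.

We shall use the following bounds, for covariance matrices $\Sigma_0,\Sigma_1\geq\mathrm{Id}$ and the Frobenius norm $\|\cdot\|_F$:
\begin{equation}\label{gauss}
\TV\bigl(\cN(x,\mathrm{Id}),\cN(y,\mathrm{Id})\bigr)\leq|x-y|,\qquad
\TV\bigl(\cN(0,\Sigma_0),\cN(0,\Sigma_1)\bigr)\leq\|\Sigma_1-\Sigma_0\|_F .
\end{equation}
Both follow from Pinsker's inequality. For the second one, the symmetrized Kullback--Leibler divergence is
$\frac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\leq\frac12\|\Delta\|_F^2$, where $\Delta=\Sigma_1-\Sigma_0$.
If $\beta=1$, the first bound settles the matter with $f(x)=\cos(2\pi x)$ and $g=1$. From now on, $\beta<1$.

\medskip\noindent\textit{Step 1. Random shapes.}
Let $K\geq1$ be a power of $2$ with $K\delta\leq1/8$. Let $a_k=k^{-1/2-\beta}$, let $(\zeta_k)$ be independent standard normal
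variables, and define
\begin{gather*}
F^-(x)=\sum_{1\leq k<K}a_k\zeta_k\cos(2\pi kx),\qquad F^+(x)=\sum_{k\geq K}a_k\zeta_k\cos(2\pi kx),\\
F=F^-+F^+,\qquad F_\delta(x)=\sum_{1\leq k<K}a_k\zeta_k\frac{\cos(2\pi kx)}{\cos(2\pi k\delta)}+F^+(x).
\end{gather*}
For $1\leq l\leq\log_2K$, put $K_l=2^{-l}K$, $\alpha_l=\delta K_l^{1-\beta}$ and
\[
w_l(x)=\sum_{K_l\leq k<2K_l}a_kt_k\zeta_k\sin(2\pi kx),\qquad t_k=\tan(2\pi k\delta)\leq8k\delta\leq1 .
\]
Then $\dE[w_l(x)^2]\leq C\alpha_l^2$ and
\begin{equation}\label{shifted}
F_\delta(x-\delta)=F^-(x)+\sum_lw_l(x)+F^+(x-\delta).
\end{equation}

A centered Gaussian trigonometric polynomial of degree $D$, with variance at most $\alpha^2$ at each point, has expected
sup norm at most $C\alpha\sqrt{\log(2D)}$. Indeed, Bernstein's inequality for the derivative reduces the supremum to a grid of
$CD$ points. Summing over dyadic blocks, we get $\dE\|F\|_\infty+\dE\|F_\delta\|_\infty\leq C$.
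By Chebyshev's inequality and the Borel--Cantelli lemma, the averages of $\zeta_k^2$ over dyadic blocks tend to $1$ a.s.
We can thus fix a constant $A$ such that the event
\[
\Omega=\Bigl\{\|F\|_\infty+\|F_\delta\|_\infty\leq A,\quad
\frac1A\leq2^{-j}\sum_{2^j\leq k<2^{j+1}}\zeta_k^2\leq A\ \text{ for all } j\geq0\Bigr\}
\]
has probability at least $19/20$. On $\Omega$, we have $\|w_l\|\leq C\alpha_l$, and the squared moduli of $F$ and $F_\delta$ are of order
\[
\sum_{k\geq1}a_k^2\zeta_k^2\sin^2(\pi ku)\asymp|u|^{2\beta}\qquad(|u|\leq1/2).
\]
The upper bound follows by summing over the blocks, as $0<\beta<1$. For the lower bound, keep the block with
$1/8<2^j|u|\leq1/4$, or $k=1$ if $|u|>1/4$. Hence $F$ and $F_\delta$ satisfy $(\mathcal{H}_2)$ and $(\mathcal{H}_3)$ on $\Omega$ for
$L_0$ large.

Translating $F^+$ by $\delta$ adds to its covariance function at $(x,y)$ the quantity
\[
\frac12\sum_{k\geq K}a_k^2\bigl(\cos(2\pi k(x+y-2\delta))-\cos(2\pi k(x+y))\bigr).
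\]
Let $\Delta^+$ be the matrix of its values at $(X_i,X_j)$. If $g\leq2$, then $X_i+X_j$ has density at most $2$ on $\dT$,
also for $i=j$. By Parseval's identity,
\begin{equation}\label{high}
\dE\|\Delta^+\|_F^2\leq Cn^2\sum_{k\geq K}\frac{\min(1,k\delta)^2}{k^{2+4\beta}}\leq Cn^2\times
\begin{cases}
\delta^{1+4\beta} & \text{if }\beta<1/4,\\
\delta^2\log(1/(K\delta)) & \text{if }\beta=1/4,\\
\delta^2K^{1-4\beta} & \text{if }\beta>1/4.
\end{cases}
\end{equation}

\medskip\noindent\textit{Step 2. The uniform design.}
Suppose that $r_n(\beta,\gamma)=r_n(\beta,1)$. Take $g=1$, and let $(\theta,f)$ be $(0,F)$ under the first prior and
$(\delta,F_\delta)$ under the second one. If $\beta\leq1/4$, take $K=1$. Then \eqref{gauss} and \eqref{high} show that
$\TV(P_0,P_1)\leq C\sqrt\kappa$. If $\beta>1/4$, take $K\asymp n^{1/(1+2\beta)}$, so that $\delta\asymp\kappa K^{-3/2}$.
We remove $\sum_lw_l$ from \eqref{shifted} by the first bound in \eqref{gauss}, conditionally on the times and on $(\zeta_k)$.
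We then apply the second bound, conditionally on the times. This gives
\[
\TV(P_0,P_1)\leq C\sqrt n\,\delta K^{1-\beta}+Cn\delta K^{1/2-2\beta}\leq C\kappa .
\]
This proves the last assertion of the theorem. It also proves the first one, unless $1/4<\beta<1/2-\gamma$ or $(\beta,\gamma)=(1/4,0)$.

\medskip\noindent\textit{Step 3. A design which imitates the shift.}
In the remaining cases, $1/4\leq\beta\leq s=\beta+\gamma<1/2$, and \eqref{balance} holds. Let $K$ be the largest power of $2$ not
exceeding $K^*$. Then
\begin{equation}\label{tuning}
K\leq n,\qquad \delta K^{1-\beta}\leq\kappa n^{-s},\qquad K\delta\leq\kappa,\qquad n\delta K^{1/2-2\beta}\leq C\kappa .
\end{equation}
If $\beta=1/4$, we also have $K\delta\geq\kappa/2$. In all these cases, the bound \eqref{high} is thus at most $C\kappa^2\log(1/\kappa)$.
The odd functions $w_l$ are now too large to be removed from \eqref{shifted}. We shall reproduce them with an even function
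which is correlated with the design.

Put $h_l=2^{-l}/n$. For integers $1\leq p<1/(2h_l)$, let $\phi_{l,p}$ be the odd function of period $1$ given on $[0,1/2]$ by
\[
\phi_{l,p}(x)=\cos\Bigl(\frac\pi2\Bigl(\frac x{h_l}-p\Bigr)\Bigr)\ind_{\{|x-ph_l|\leq h_l\}} .
\]
For each $l$, at most two of these functions are nonzero at a given point, and $\sum_p\phi_{l,p}^2\leq1$, with equality except
within $h_l$ of $0$ or $\pm1/2$. For a family of signs $\lambda=(\lambda_{l,p})$, define
\[
g_\lambda=\frac1{z_\lambda}\prod_{l,p}(1+\rho_l\lambda_{l,p}\phi_{l,p}),\qquad
\eta_l=\sum_p\lambda_{l,p}\phi_{l,p},\qquad W=\sum_l\frac{w_l\eta_l}{\rho_l},
\]
where $\rho_l=\rho\,h_l^\gamma2^{-l(1/2-\beta)}$, $0<\rho\leq1/2$, and $z_\lambda$ makes $g_\lambda$ a density.
The logarithm of the product has sup norm and $\gamma$-H\"older constant at most $C\sum_l\rho_lh_l^{-\gamma}\leq C\rho$.
We fix $\rho$ so small that every $g_\lambda$ satisfies $(\mathcal{H}_1)$ with $L=2$.

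The function $W$ is even, because $w_l$ and $\eta_l$ are odd. By \eqref{tuning},
\begin{equation}\label{amplitude}
\alpha_l/\rho_l\leq C\kappa\,h_l^\beta\,2^{-l(1/2-s)}.
\end{equation}
Since $|\eta_l|\leq2$, $|\eta_l'|\leq C/h_l$ and $K_l\leq1/h_l$, the modulus of $w_l\eta_l$ is at most
$C\|w_l\|\min(1,|u|/h_l)\leq C\|w_l\|(|u|/h_l)^\beta$. On $\Omega$, it follows from \eqref{amplitude} that
$\|W(\cdot+u)-W\|\leq C\kappa|u|^\beta$ for every $\lambda$. In addition,
$\dE\max_\lambda\|W\|_\infty\leq Cn^{-\beta}\sqrt{\log n}$. For $\kappa$ small and $L_0$ large, $F+W$ therefore satisfies
$(\mathcal{H}_2)$ and $(\mathcal{H}_3)$ with probability at least $9/10$.

We draw $\lambda$ independently of $(\zeta_k)$, with probability proportional to $z_\lambda^n$. The two priors are
\[
(\theta,f,g)=(0,\,F+W,\,g_\lambda)\qquad\text{and}\qquad(\theta,f,g)=(\delta,\,F_\delta,\,g_\lambda).
\]
The vector $X=(X_1,\dots,X_n)$ has the same law under both, and $(\zeta_k)$ is independent of $(\lambda,X)$.
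Given $\lambda$, the times are i.i.d.\ with density at most $2$.

\medskip\noindent\textit{Step 4. Averaging over the signs.}
The weight $z_\lambda^n$ cancels the normalizing constants in the likelihood. Given $X$, the law of $\lambda$ is thus proportional to
$\prod_{l,p}\prod_i(1+\rho_l\lambda_{l,p}\phi_{l,p}(X_i))$. The signs are conditionally independent, with means
\[
\overline\lambda_{l,p}=\tanh\Bigl(\sum_i\operatorname{artanh}\bigl(\rho_l\phi_{l,p}(X_i)\bigr)\Bigr).
\]
Define $\pi_{l,i}=\rho_l^{-1}\sum_p\overline\lambda_{l,p}\phi_{l,p}(X_i)-1$, and let $P_*$ be the law of the sample when
\begin{equation}\label{star}
Y_i=F(X_i)+\sum_lw_l(X_i)(1+\pi_{l,i})+\veps_i .
\end{equation}
Under $P_0$, the vector of responses is \eqref{star} plus $Q(\lambda-\overline\lambda)$, where $Q$ has entries
$Q_{i,(l,p)}=w_l(X_i)\phi_{l,p}(X_i)/\rho_l$.

Condition on $X$ and $(\zeta_k)$. Let $V,V'$ be independent copies of $\lambda-\overline\lambda$, and put $\Sigma=Q^\top Q$.
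As usual for Gaussian mixtures \cite{IS}, the chi-square divergence of $P_0$ from $P_*$ is $\dE\exp(V^\top\Sigma V')-1$.
By Hoeffding's lemma, $\dE\exp(x^\top V)\leq e^{|x|^2/2}$ for all $x$. We may therefore replace $V$, and then $V'$, by
standard normal vectors. If $\|\Sigma\|_F^2\leq1/2$, we obtain
\[
\dE\exp(V^\top\Sigma V')\leq\det(\mathrm{Id}-\Sigma^2)^{-1/2}\leq\exp(\|\Sigma\|_F^2).
\]
The conditional total variation distance is then at most $2\|\Sigma\|_F=2\|QQ^\top\|_F$, a bound which is trivial when
$\|\Sigma\|_F^2>1/2$. The matrix $QQ^\top$ is the sum over $l$ of the matrices with entries
\[
\rho_l^{-2}w_l(X_i)w_l(X_j)\sum_p\phi_{l,p}(X_i)\phi_{l,p}(X_j).
\]
Now $\sum_p|\phi_{l,p}(X_i)\phi_{l,p}(X_j)|$ is at most $1$, and it vanishes unless $|X_i|$ and $|X_j|$ are within $2h_l$.
The expected number of such pairs $(i,j)$ is at most $n+Cn^2h_l\leq Cn$. As $\dE[w_l(x)^4]\leq C\alpha_l^4$ and $\beta\geq1/4$,
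we deduce from \eqref{amplitude} that
\begin{equation}\label{tvone}
\TV(P_0,P_*)\leq C\sqrt n\sum_l(\alpha_l/\rho_l)^2\leq C\kappa^2n^{1/2-2\beta}\leq C\kappa^2 .
\end{equation}

\medskip\noindent\textit{Step 5. Comparison of the covariances.}
Let $\nu_{l,i}$ be the number of points among $0$, $1/2$ and the $|X_j|$, $j\neq i$, which lie within $2h_l$ of $|X_i|$.
Since $\tanh$ is $1$-Lipschitz and $|\operatorname{artanh}x|\leq2|x|$ for $|x|\leq1/2$,
\[
|\rho_l^{-1}\overline\lambda_{l,p}-\phi_{l,p}(X_i)|\leq2\sum_{j\neq i}|\phi_{l,p}(X_j)|,
\qquad\text{whence}\qquad|\pi_{l,i}|\leq2\nu_{l,i}.
\]
In particular, the imitation of $w_l$ is exact at all times which are isolated at the scale $h_l$.

Given $X$, the responses are centered Gaussian under $P_*$ and $P_1$. By \eqref{shifted} and \eqref{star}, their covariance
matrices differ by $\sum_l\Delta_l-\Delta^+$, where
\begin{gather*}
\Delta_l(i,j)=\pi_{l,i}G_l(X_i,X_j)+\pi_{l,j}G_l(X_j,X_i)+\pi_{l,i}\pi_{l,j}\wt G_l(X_i,X_j),\\
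\wt G_l(x,y)=\sum_{K_l\leq k<2K_l}a_k^2t_k^2\sin(2\pi kx)\sin(2\pi ky),\\
G_l(x,y)=\wt G_l(x,y)+\sum_{K_l\leq k<2K_l}a_k^2t_k\sin(2\pi kx)\cos(2\pi ky).
\end{gather*}
Let $G$ be $G_l$ or $\wt G_l$. By orthogonality, the Cauchy--Schwarz inequality and $K_l\leq n$,
\[
\iint G^2\leq C\delta^2K_l^{1-4\beta},\qquad\|G\|_\infty^2\leq Cn\delta^2K_l^{1-4\beta}.
\]
Given $(\lambda,X_i,X_j)$, the other times contribute to $\nu_{l,i}$ a binomial variable with mean at most $Cnh_l\leq C$, hence with
fourth moment at most $Cnh_l$. The remaining contribution is at most $3$, and it is nonzero with probability at most $Ch_l$.
Separating the terms $i\neq j$ and $i=j$, we get
\[
\dE\sum_{i,j}\nu_{l,i}^4G(X_i,X_j)^2\leq Cn^3h_l\iint G^2+Cn^2h_l\|G\|_\infty^2\leq Cn^3h_l\delta^2K_l^{1-4\beta}.
\]
As the $\nu_{l,i}$ are integers, we have $\pi_{l,i}^2\leq4\nu_{l,i}^4$ and $\pi_{l,i}^2\pi_{l,j}^2\leq8(\nu_{l,i}^4+\nu_{l,j}^4)$.
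With \eqref{tuning}, it follows that $\dE\|\Delta_l\|_F^2\leq C\kappa^22^{-l(2-4\beta)}$. The square roots are summable because
$\beta<1/2$. By \eqref{gauss} and \eqref{high},
\[
\TV(P_*,P_1)\leq C\kappa\sqrt{\log(1/\kappa)} .
\]
Together with \eqref{tvone}, this gives $\TV(P_0,P_1)\leq1/10$ for $\kappa$ small. \qed

\subsection{Proof of Theorem \ref{thmclt}.}\label{pclt}
Constants may now depend on the model. If $K=1$ and $f_1\neq0$, then \eqref{curv} is immediate and \eqref{global} is void, so that
Section \ref{pcontrast} applies to this case as well.

Let $N_{j,I}$ be the number of times of $S_j$ in the cell $I$. Let $\cE$ be the event that
$|N_{j,I}/(N\int_Ig)-1|\leq(\log n)^{-1/4}$ for all $j$ and $I$. By Chernoff's inequality, $\dP(\cE)\to1$.
Let $\overline m$ be the step function equal to $\int_Img/\int_Ig$ on $I$. We redefine $\wh m_j$ to be $\overline m$ on empty cells,
which changes nothing on $\cE$. Then $\dE[\wh m_j]=\overline m$, so that $b=\overline m-m$ and $Z_j=\wh m_j-\overline m$.

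Let $\Pi$ be the orthogonal projection on the functions which are constant on each cell, and let $\psi$ have degree at most $K$.
We have $\|m-\Pi m\|\leq CM^{-\beta}$ by $(\mathcal{H}_3)$, and $\|\psi-\Pi\psi\|\leq CK\|\psi\|/M$. Moreover,
\[
\overline m-\Pi m=\frac{\int_I(m-\Pi m)(g-\Pi g)}{\int_Ig}\ \text{ on } I,
\qquad\langle\Pi m-m,\psi\rangle=\langle\Pi m-m,\psi-\Pi\psi\rangle .
\]
As $\beta+\gamma>1/2$, $\beta>1/4$ and $K=O(n^{2/3})$, we obtain
\begin{equation}\label{smallbias}
\|D_K*b\|\leq C(M^{-\beta-\gamma}+KM^{-1-\beta})=o(n^{-1/2}).
\end{equation}

Let $\mathcal G$ be the $\sigma$-algebra generated by the cells to which the times belong. Given $\mathcal G$, the variables
$\wt\veps_i=Y_i-\overline m(X_i)$ are independent and centered. Their squares are uniformly integrable, since
$|\wt\veps_i|\leq|\veps_i|+2L$. We have
\[
\dE\bigl[\langle Z_j,\psi\rangle^2\,\big|\,\mathcal G\bigr]
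=\sum_{I:\,N_{j,I}\geq1}\frac{\operatorname{Var}(Y_1\,|\,X_1\in I)}{N_{j,I}}\Bigl(\int_I\psi\Bigr)^2 .
\]
Since $\dE[1/(N_{j,I}+1)]\leq LM/N$, the bounds \eqref{biasvar} hold. Put $V(\psi)=\int\psi^2v$. As $v\asymp1$ and $K=o(M)$, we also
have on $\cE$, uniformly in $\psi$,
\begin{equation}\label{condvar}
\dE\bigl[\langle Z_j,\psi\rangle^2\,\big|\,\mathcal G\bigr]=(1+o(1))V(\psi)/N .
\end{equation}
On $\cE$, the coefficient of each $\wt\veps_i$ in $\langle Z_j,\psi\rangle$ has square at most $CK\|\psi\|^2/n^2=o(V(\psi)/N)$.
By Lindeberg's theorem, given $\mathcal G$,
\begin{equation}\label{lindeberg}
\sqrt{N/V(\psi)}\,\langle Z_j,\psi\rangle\liml\cN(0,1),
\end{equation}
uniformly on $\cE$ and over all $\psi\neq0$ of degree at most $K$.

Let $T=\iint D_K'(\tau-x-y)^2v(x)v(y)\,dx\,dy$. We have $V(m_K')\asymp J_K$ and $T/n\leq CK^3/n\leq CJ_K$. Therefore
$\varsigma_n\asymp n^{-1/2}K^{\beta-1}\asymp e_K$. By Lemma \ref{lemcontrast}, $K(\wh\tau_K-\tau)=\oP(1)$. We expand the equation
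$\wh\Gamma_K'(\wh\tau_K)=0$ with the help of \eqref{hess}. By \eqref{conv} and \eqref{smallbias}, the terms $R_1'(\tau)$ and $R_3'(\tau)$ are
$\oP(J_K\varsigma_n)$. Since $m_K'(\tau-x)=-m_K'(x)$, we arrive at
\begin{equation}\label{linear}
2J_K(\overline\theta_{n,K}-\theta)=\langle Z_1,\chi-m_K'\rangle-\langle Z_2,m_K'\rangle+\oP(J_K\varsigma_n),
\end{equation}
where $\chi(x)=D_K'*Z_2(\tau-x)$.

We claim that
\begin{equation}\label{quad}
V(\chi-m_K')=V(m_K')+T/N+\oP(J_K).
\end{equation}
By \eqref{biasvar}, the cross term $\langle vm_K',\chi\rangle$ is $\OP(K\sqrt{J_K/n})=\oP(J_K)$. Next, we work on $\cE$ and condition on
$\mathcal G$. Applying \eqref{condvar} to $D_K'(\tau-x-\cdot)$ for each $x$ shows that $V(\chi)$ has mean $(1+o(1))T/N$.
Write $V(\chi)=\sum_{i,j\in S_2}Q_{ij}\wt\veps_i\wt\veps_j$. Since $\|Z_2\|^2\leq Cn^{-1}\sum_{i\in S_2}\wt\veps_i^{\,2}$, the positive
semidefinite matrix $Q$ has norm at most $CK^2/n$. Its rank is at most $2K$, and $Q_{ii}\leq C\|D_K'\|^2/n^2\leq CK^3/n^2$.
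The off-diagonal part thus has variance at most $CK^5/n^2=o(J_K^2)$. The centered diagonal part is $\oP(K^3/n)=\oP(J_K)$, by the
weak law of large numbers for independent uniformly integrable variables. This proves \eqref{quad}.

We now compute the characteristic function of the two main terms of \eqref{linear}, divided by $2J_K\varsigma_n$. Condition first on
$\mathcal G$ and on the second subsample, and apply \eqref{lindeberg} and \eqref{quad} to the term in $Z_1$. Then apply
\eqref{lindeberg} to the term in $Z_2$. At the point $t$, we find
\[
\exp\Bigl(-\frac{t^2}{8J_K^2\varsigma_n^2}\Bigl(\frac{2V(m_K')}{N}+\frac T{N^2}\Bigr)\Bigr)+o(1)=e^{-t^2/2}+o(1),
\]
because $N\sim n/2$. This is \eqref{clt}.

For $K=1$, we have $m_1'(x)=-4\pi f_1\sin(2\pi(x-\theta))$, $J_1=8\pi^2f_1^2$ and $T=O(1)$. By Lebesgue's differentiation theorem,
$v$ tends to $\sigma^2/g$ almost everywhere, and it is bounded. Hence $n\varsigma_n^2$ converges to the variance in \eqref{cltone}. \qed

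\end{document}
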